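# Incremental Truncation Can Make Accelerated Gradient Temporal Difference Learning Inconsistent at Every Intermediate Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient TD (ATD) preconditions TD(λ) with the pseudo-inverse of a rank-$k$ matrix, maintained by an incremental singular value decomposition. The evidence that ATD is asymptotically unbiased is a convergence proof for its expected update, with that matrix held fixed. We show that this guarantee does not extend to the sampled algorithm. For every discount in $(0,1)$, every trace parameter and $d$ features, we construct finite, ergodic, on-policy problems on which ATD (1) converges to an arbitrary prescribed vector, for any rank $1\le k<d$ and any vanishing regularizer, (2) remains near that vector under small changes to the features and rewards, and (3) diverges exponentially, for any rank $2\le k<d$ and every constant regularizer in $(0,1]$. These results concern the algorithm as specified, with no absolute cutoff on the singular values it inverts. With suitably decaying step-sizes, we prove that such a cutoff restores almost sure convergence on finite on-policy problems, as does a correction that stores one extra number.

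## Introduction

Policy evaluation is the task of estimating the value function of a fixed policy from experience. With $d$ linear features, TD(λ) (Sutton 1988) needs $O(d)$ computation per step. Least-squares TD, or LSTD (Boyan 1999), needs $O(d^2)$ and typically far fewer samples. Under on-policy sampling, both converge to the same weights, called the TD fixed point.

Low-rank methods occupy the ground between them. The tLSTD algorithm (Gehring, Pan, and White 2016) keeps a rank-$k$ approximation to the LSTD matrix, using an incremental singular value decomposition (SVD) in the style of Brand (2006). It solves the approximate system, and so is biased. The ATD algorithm of Pan, White, and White (2017) uses the same approximation only to precondition the TD update. They prove that its expected update reaches the TD fixed point at every rank, and conclude that the rank can be chosen without risk of asymptotic bias.

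That proof treats the approximation as a fixed matrix. The algorithm learns it from the same samples that update the weights. The natural strengthening would be almost sure convergence of the full algorithm, which is known for TD(λ) (Tsitsiklis and Van Roy 1997).

In this paper we show that this strengthening holds only at the two extreme ranks. Consider finite ergodic on-policy problems, with any discount in $(0,1)$ and any trace parameter. Let the regularizer decay as $t^{-\nu}$, with $1/2<\nu<1$. Then ATD with the exact pseudo-inverse is consistent on all such problems **if and only if $k=0$ or $k=d$**. At the other ranks:

1. It can converge to any vector we choose, even when the true matrix is arbitrarily close to rank $k$.
2. The bias persists on an open set of features and rewards, and under sufficiently small errors in the SVD.
3. If $k\ge2$, it can diverge on a problem whose value function is exactly representable.

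The cause is that truncation can make the accumulated matrix shrink, although the data arrive in blocks with positive semi-definite sums. The preconditioned step-size, which should decay as $1/t$, then never decays.

## Background and Problem Formulation

A fixed policy induces a Markov chain. On step $t=0,1,\dots$ the agent observes features $x_t\in\mathbb R^d$ of the current state, and a reward $R_{t+1}$ determined by the transition. Throughout, the discount $\gamma\in(0,1)$ and the trace parameter $\lambda\in[0,1]$ are arbitrary constants. Starting from $e_{-1}=0$, define

$$
e_t=\gamma\lambda e_{t-1}+x_t,\qquad y_t=x_t-\gamma x_{t+1},\qquad Z_t=e_ty_t^\top,\qquad \delta_t(w)=R_{t+1}-y_t^\top w .
$$

Let $A$ and $b$ be the stationary means of $Z_t$ and $R_{t+1}e_t$. The TD fixed point is $w^\star=A^{-1}b$.

Let $\Pi_k$ truncate a matrix to its $k$ leading singular triples, and let $\dagger$ denote the pseudo-inverse. ATD(λ) (Pan, White, and White 2017, Algorithm 1) starts from $\hat A_{-1}=0$ and computes

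$$
\hat A_t=\Pi_k\Big(\tfrac{t}{t+1}\hat A_{t-1}+\tfrac1{t+1}Z_t\Big),\qquad
w_{t+1}=w_t+\Big(\tfrac1{t+1}\hat A_t^\dagger+\eta_tI\Big)\delta_t(w_t)e_t .
$$

The original algorithm holds the regularizer $\eta_t\ge0$ constant. We also allow it to decay, since even TD(λ) generally needs decaying steps to converge exactly. The appendix covers implementations that truncate only periodically.

In terms of the unnormalized matrix $M_t=(t+1)\hat A_t$, the algorithm is

$$
M_t=\Pi_k(M_{t-1}+Z_t),\qquad w_{t+1}=w_t+(M_t^\dagger+\eta_tI)\,\delta_t(w_t)e_t. \tag{1}
$$

The sequence $M_t$ does not depend on the rewards, the weights or the regularizer. Without truncation, it would grow like $tA$. Our goal is to prevent that growth.

We write $u_1,\dots,u_d$ for the coordinate axes.

## Counterexample derivation

### Truncation in the plane

Identify $\mathbb R^2$ with $\mathbb C$. Every real $2\times2$ matrix acts as $z\mapsto(pz+q\bar z)/2$ for a unique pair of complex numbers $(p,q)$. The matrix $ey^\top$ corresponds to $(e\bar y,\,ey)$.

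Suppose $pq\ne0$, and let $\hat p=p/|p|$ and $\hat q=q/|q|$. Then

$$
(p,q)=\frac{|p|+|q|}2\,(\hat p,\hat q)+\frac{|p|-|q|}2\,(\hat p,-\hat q). \tag{2}
$$

The pair $(\hat p,\hat q)$ represents $uv^\top$ for some unit vectors $u,v$, and $(\hat p,-\hat q)$ then represents $(iu)(iv)^\top$. Thus (2) is an SVD up to sign, and $\Pi_1$ keeps its first term.

Two states suffice to see what can go wrong. Take $\lambda=0$, and alternate between the features $\exp(\pm i\phi)$, where $\cos2\phi=\gamma$. With $\ell=\sin2\phi>0$, the samples alternate between $(\ell(\ell-i\gamma),\,i\ell)$ and its complex conjugate. Hence $A=\ell^2I/2$.

Suppose the stored matrix has singular value $\sigma<\ell$, its $q$ points opposite to that of the next sample, and $|\arg p|<\arcsin\gamma$. By (2), the next singular value is less than $\big((\ell+\sigma)+(\ell-\sigma)\big)/2=\ell$, and the other two conditions also hold again. The stored matrix stays smaller than a single sample forever.

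This example needs a special starting matrix and exact symmetry. We now remove both requirements, and allow every rank and trace parameter.

### Prescribing the traces

Choose vectors $e_1,\dots,e_n$ and set $e_0=e_{n+1}=0$. An *excursion* is a path through $n+1$ states with features $x_t=e_t-\gamma\lambda e_{t-1}$. If it is entered with zero trace, it produces exactly the chosen traces and ends with zero trace. Its last state causes no update, so excursions can be concatenated freely.

For $1\le t\le n$,

$$
y_t=(1+\gamma^2\lambda)e_t-\gamma\lambda e_{t-1}-\gamma e_{t+1}=:\sum_jK_{tj}e_j .
$$

Because $1+\gamma^2\lambda-\gamma\lambda-\gamma=(1-\gamma)(1-\gamma\lambda)>0$, the following property holds.

**(K)** The matrix $K$ is tridiagonal, with negative superdiagonal, nonpositive subdiagonal, positive row sums and positive definite symmetric part.

In particular, the sum of the samples $Z_t$ over an excursion has positive semi-definite symmetric part.

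With $n=1$, we can produce the sample $c\,uu^\top$ for any unit vector $u$ and any $c>0$. We call this a *pulse* of size $c$ along $u$. Pulses never decrease the stored eigenvalues of a symmetric positive semi-definite matrix. Longer excursions can.

**Lemma 1.** *Let $d=2$ and $k=1$. There are $\rho\in(3/4,1)$ and two consecutive excursions, each with $n=3$, that take $u_1u_1^\top$ to $\rho\,u_1u_1^\top$. On every step, the retained singular value lies in $(3/4,4/3)$. The dropped singular value is strictly smaller than both the retained one and $\rho$.*

The idea comes from the identity

$$
\begin{pmatrix}1&0\\0&0\end{pmatrix}+\begin{pmatrix}-\sin\theta\\ \cos\theta\end{pmatrix}\begin{pmatrix}\sin\theta&\cos\theta\end{pmatrix}
=\cos\theta\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
$$

A slightly nonsymmetric sample leaves both singular values below one. The proof builds an excursion from such steps and then breaks the ties.

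*Proof.* **A base point.** We first find $r^\circ\in(0,\infty)^3$ with $r^\circ_t(Kr^\circ)_t=1$ for each $t$. Map $r$ to the vector whose $t$th entry is the positive root $x$ of

$$
K_{tt}x^2+\Big(\sum_{j\ne t}K_{tj}r_j\Big)x-1=0 .
$$

By (K), this continuous map sends $[0,R]^3$ into itself for large $R$. Brouwer's theorem gives $r^\circ$.

**A family of excursions.** Let $e_t=r_t\exp(i\psi_t)$, with $\psi_1=0$ and $\psi=(\psi_2,\psi_3)$. Consider $(r,\psi,\epsilon)$ near $(r^\circ,0,0)$. Starting from $p_0=\sigma_0=1$, define forward in time

$$
P_t=p_{t-1}+e_t\bar y_t,\qquad \sigma_t=\frac{|P_t|+\epsilon}2,\qquad p_t=\sigma_t\frac{P_t}{|P_t|}.
$$

Starting from $\omega_3=-1$, define backward in time

$$
\omega_{t-1}=\frac{\epsilon\omega_t-e_ty_t}{|\epsilon\omega_t-e_ty_t|},\qquad F_t=|\epsilon\omega_t-e_ty_t|-\sigma_{t-1}.
$$

All these functions are smooth near the base point, where $F=0$. Whenever $F=0$,

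$$
(p_{t-1},\,\sigma_{t-1}\omega_{t-1})+(e_t\bar y_t,\,e_ty_t)=(P_t,\,\epsilon\omega_t).
$$

For small $\epsilon>0$, equation (2) shows that this matrix truncates to $(p_t,\sigma_t\omega_t)$, with dropped singular value $\sigma_t-\epsilon$. Each such solution of $F=0$ is therefore a trajectory of the incremental SVD.

At $\psi=0$ and $\epsilon=0$, put $z_t=r_t(Kr)_t$. Then $F_t=z_t-\sigma_{t-1}$ and $\sigma_t=(\sigma_{t-1}+z_t)/2$, so $\partial F/\partial z$ is unit lower triangular. At $r^\circ$,

$$
\partial z/\partial r=\operatorname{diag}(r^\circ)\big(K+\operatorname{diag}(r^\circ)^{-2}\big),
$$

which is invertible by (K). The implicit function theorem gives a locally unique smooth solution $r(\psi,\epsilon)$ of $F=0$. We substitute it from now on.

Replacing $\psi$ by $-\psi$ conjugates every complex quantity and leaves $F$ unchanged. By uniqueness, $r$ and $\sigma_3$ are even in $\psi$, while $\operatorname{Im}p_3$ is odd. At $\psi=0$ the solution has $z_t=1-\epsilon$, so $\sigma_t(0,\epsilon)=1$.

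**The singular value decreases.** At $\epsilon=0$, the two terms of $P_t$ have the same modulus $\sigma_{t-1}$. Thus

$$
\sigma_3=\prod_{t=1}^3\cos(\varphi_t/2),\qquad \varphi_t=\arg(e_t\bar y_t)-\arg p_{t-1}.
$$

To first order in $\psi$,

$$
\varphi_1=-K_{12}r_1^\circ r_2^\circ\,\psi_2,\qquad
\varphi_2=-K_{23}r_2^\circ r_3^\circ\,\psi_3+(\text{a multiple of }\psi_2).
$$

These linear forms are independent because $K_{12}$ and $K_{23}$ are nonzero. This is where $\gamma>0$ is needed. The Hessian of $\sigma_3$ in $\psi$ is therefore negative definite at $(\psi,\epsilon)=(0,0)$.

Fix $\epsilon>0$ small enough that the Hessian at $(0,\epsilon)$ is still negative definite. At that point $\sigma_3=1$, and its gradient vanishes by evenness. Hence $\sigma_3<1$ for all small $\psi\ne0$.

**Returning to the starting direction.** On any small circle around $\psi=0$, the odd continuous function $\operatorname{Im}p_3$ has a zero. There $p_3=\sigma_3$, so the excursion takes $uu^\top$ to $\sigma_3vv^\top$ for some unit vectors $u,v$. Rotate the traces so that $u=u_1$.

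Follow this excursion with its image under the reflection that interchanges $u$ and $v$, with traces scaled by $\sqrt{\sigma_3}$. The result is $\rho\,u_1u_1^\top$, with $\rho=\sigma_3^2<1$.

As the radius of the circle tends to zero, $\rho$ and the retained values tend to $1$. The nonzero dropped values tend to $1-\epsilon$. A small enough radius gives all the claimed inequalities. ∎

### A cycle for every rank

Now let $1\le k<d$, and suppose the stored matrix is diagonal, nonnegative and of rank $k$. An axis is *stored* if its diagonal entry, or *level*, is positive. We use three kinds of pulse along the axes.

- A *raise* is a pulse along a stored axis. It increases that level.
- A *discard* is a pulse along an unstored axis, smaller than every stored level. It leaves the matrix unchanged.
- A *swap* is a pulse along an unstored axis, larger than the unique smallest stored level. It replaces the axis with that level.

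Call the matrix *flat* if all stored levels are equal. From a flat matrix at level $s$, we can raise all stored axes but one to $2s$, and then swap in any unstored axis at level $2s$. We call this an *exchange*. Exchanges can reach a flat matrix on any set of $k$ axes.

Fix $c_1,\dots,c_d\in(0,1)$ and a positive integer $N$. Let

$$
M^\circ=\sum_{i=2}^{k+1}s_iu_iu_i^\top,\qquad \tfrac12<s_2<\dots<s_{k+1}<1 .
$$

A *lap* consists of four phases.

**Phase I.** Apply unit pulses along $u_1,\dots,u_k$, in order. Starting from $M^\circ$, these replace $u_2,\dots,u_{k+1}$ in turn. Starting from zero, they fill the empty slots. Both cases give the same flat matrix.

**Phase II.** For $j=1,\dots,d$, first exchange $u_j$ out if it is stored. Apply $N$ discards of size $c_j$ along $u_j$, and then exchange $u_j$ in.

**Phase III.** For each pair $i<j$, use exchanges to reach a flat matrix that stores $u_i$ but not $u_j$. Take its level as the unit, and raise the other stored axes to $6$. With $f_\pm=(u_j\pm u_i)/\sqrt2$, apply these five pulses.

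| Step | Sample | Retained in the plane | Dropped |
|---|---|---|---|
| 1 | $2u_ju_j^\top$ | $2$ along $u_j$ | $1$ along $u_i$ |
| 2 | $\frac14(u_j+3u_i)(u_j+3u_i)^\top$ | $3$ along $f_+$ | $3/2$ along $f_-$ |
| 3 | $2f_-f_-^\top$ | $3$ along $f_+$ | $2$ along $f_-$ |
| 4 | $4f_-f_-^\top$ | $4$ along $f_-$ | $3$ along $f_+$ |
| 5 | $\frac12(f_-+3f_+)(f_-+3f_+)^\top$ | $6$ along $u_j$ | $3$ along $u_i$ |

The matrix is then flat again. The purpose of this phase is to remove perturbations.

**Phase IV.** Use exchanges to store $u_2,\dots,u_{k+1}$. Apply a scaled copy of Lemma 1 in each plane $(u_i,u_1)$, for $i=2,\dots,k+1$. The dropped values lie below all stored levels, so $\Pi_k$ acts as $\Pi_1$ in that plane and preserves the other axes. One such round multiplies the common level by $\rho$. Repeat until the level lies in $(3/8,1/2]$, and then raise the matrix to $M^\circ$.

A lap takes both $0$ and $M^\circ$ to $M^\circ$. Throughout the lap, the nonzero stored singular values are within a factor of $6$ of one another. Let $\Phi$ be the map from the stored matrix before a lap to the stored matrix after it.

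**Lemma 2.** *The map $\Phi$ is smooth near $M^\circ$. For large $N$, its derivative there has operator norm at most $1/4$ with respect to the Frobenius norm.*

The proof is in the appendix.

## Non-convergence of ATD(λ)

All our examples satisfy the following two conditions.

**Assumption 1.** The chain is finite, irreducible and aperiodic. Sampling is on-policy from a designated start state, and the feature vectors span $\mathbb R^d$.

**Assumption 2.** The matrix $A$ is diagonalizable, with real eigenvalues.

Under Assumption 1, $A$ has positive definite symmetric part (Tsitsiklis and Van Roy 1997). Assumption 2 is the condition on $A$ used by Pan, White, and White to prove convergence of the expected update.

**Theorem 1.** *Let $1\le k<d$, and choose any $w^\star,w^\circ\in\mathbb R^d$. There is a problem satisfying Assumptions 1 and 2, with TD fixed point $w^\star$, and there are constants $c,C>0$ with the following properties. They hold for update (1) on every sample path and for every $w_0$. Write $\bar\eta=\limsup_t\eta_t$.*

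*(a) $\hat A_t\to0$, while its nonzero singular values stay within a factor of $6$ of one another.*

*(b) If $\bar\eta<c$, then $\limsup_t\|w_t-w^\circ\|\le C\bar\eta$. In particular, $w_t\to w^\circ$ whenever $\eta_t\to0$.*

*(c) Suppose the features, rewards, $\gamma$ and $\lambda$ are changed by at most $\xi$. Suppose also that an error of norm at most $\xi$ is added to $M_{t-1}+Z_t$ on each step. If $\bar\eta+\xi<c$, then still $\hat A_t\to0$, and*

$$
\limsup_t\|w_t-w^\circ\|\le C(\bar\eta+\xi).
$$

*Further, $A/\|A\|$ can be made arbitrarily close to any given positive diagonal matrix of norm one.*

*Proof.* Give each position in the lap its own state, and start at the first. At the end of the lap, return to the start either directly or through one additional state with zero features, each with probability $1/2$. The chain is irreducible. Its two cycle lengths differ by one, so it is aperiodic. The additional state has zero trace and causes no update. There are pulses along every axis, so the features span $\mathbb R^d$.

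Let $L$ be the mean cycle length. Then

$$
LA=N\operatorname{diag}(c_1,\dots,c_d)+B,
$$

where $B$ does not depend on $N$. Choose distinct $c_j$, nearly proportional to the desired diagonal. For large $N$, the matrix $A$ has distinct real eigenvalues, $A/\|A\|$ is as close to the target as required, and Lemma 2 applies. Fix such an $N$.

Set $R_{t+1}=y_t^\top w^\circ$ on every transition, and add a bonus $g_j$ on each Phase II discard along $u_j$. The trace on that step is $\sqrt{c_j/(1+\gamma^2\lambda)}\,u_j$. Therefore

$$
b=Aw^\circ+\frac NL\sum_jg_j\sqrt{\frac{c_j}{1+\gamma^2\lambda}}\;u_j .
$$

Choose the bonuses so that $b=Aw^\star$.

**Proof of (a).** Every lap ends at $M^\circ$. Thus $M_t$ is bounded, and $\hat A_t=M_t/(t+1)\to0$. The factor of $6$ was established in the construction.

**Proof of (b).** Let $E_t=w_t-w^\circ$, and first take $\eta_t=0$. On a step with a bonus, the trace lies along an unstored axis, so $M_t^\dagger e_t=0$. On every step, therefore,

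$$
E_{t+1}=(I-M_t^\dagger Z_t)E_t. \tag{3}
$$

All these factors are diagonal during Phase II. The swap that brings in $u_j$ has factor $I-u_ju_j^\top$. Every axis is swapped in during that phase, so the product over a lap is zero.

Now suppose $\eta_t\le h\le1$ during a lap. Each step differs from (3) by $O(h)(1+\|E_t\|)$, and a lap has boundedly many steps. The errors $E$ and $E'$ before and after the lap satisfy

$$
\|E'\|\le C_1h(1+\|E\|). \tag{4}
$$

Within the lap, the error is at most $C_1(\|E\|+h)$. If $C_1h\le1/2$, iterating (4) bounds the limit superior by a constant times $h$. Letting $h$ decrease to $\bar\eta$ proves (b).

**Proof of (c).** Since $\gamma\lambda<1$, the traces and samples change by $O(\xi)$, uniformly in time. During Phase I of the first lap, each matrix being truncated is within $O(\xi)$ of a matrix of rank at most $k$. Truncation therefore moves it by $O(\xi)$. On every later step, the unperturbed matrix has a gap after its $k$th singular value, so $\Pi_k$ is locally Lipschitz.

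It follows that the first lap ends within $O(\xi)$ of $M^\circ$. By Lemma 2, a later lap that starts at $M$ near $M^\circ$ ends within

$$
\tfrac12\|M-M^\circ\|_F+O(\xi)
$$

of $M^\circ$. For small $\xi$, induction keeps $M_t$ within $O(\xi)$ of its unperturbed value for all time.

After the first lap these matrices have rank exactly $k$, and the pseudo-inverse is locally Lipschitz on matrices of fixed rank. The argument for (b) now applies with $h+\xi$ in place of $h$. ∎

In this construction, the discarded samples determine the fixed point, but they influence the weights only through $\eta_t$. The remaining samples can be an arbitrarily small fraction of the data, and they receive a step-size that never decays. Reducing the regularizer moves ATD closer to the wrong answer. A large spectral gap does not help, since $A$ may be arbitrarily close to rank $k$.

The same chain makes fully incremental tLSTD unbounded whenever $b\ne0$. Its estimate is $(t+1)M_t^\dagger b_t$, where the sample average $b_t$ tends to $b$, and every axis is stored in some flat matrix during each lap.

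The weights of ATD remain bounded in Theorem 1. With two stored directions, we can let one singular value grow while repeatedly resetting the other. The regularizer then causes divergence.

**Theorem 2.** *Let $2\le k<d$. There is a problem satisfying Assumptions 1 and 2, with features of norm at most one and an exactly representable value function, and a constant $c>0$ such that the following holds. Let $w_0=0$ and $\eta_t=\eta(t+1)^{-\nu}$, for any $\eta\in(0,1]$ and $\nu\in[0,1)$. On every sample path, update (1) satisfies*

$$
\|w_t-w^\star\|\ge\exp(c\,\eta\,t^{1-\nu})\qquad\text{for all large }t.
$$

*TD(λ) with the same step-sizes converges to $w^\star$ on this problem.*

*Proof.* Scaling the features and rewards by $\kappa$ has the same effect on the weights as replacing $\eta$ by $\kappa^2\eta$. It therefore suffices to prove the claims for all sufficiently small $\eta$, ignoring the bound on the features.

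**The problem.** Let $a=1/20$. Call the $k-1$ axes $u_1$ and $u_4,\dots,u_{k+1}$ *permanent*. Use the following lap.

1. Apply a unit pulse along each permanent axis, beginning with $u_1$. Then apply a pulse of size $a^2/2$ along $u_3$, followed by one of size $a^2$ along $u_2$.
2. Apply $N$ discards of size $a^2/2$ along each unstored axis.
3. Apply the pulses $gg^\top$, where $g=u_1+am\,u_2$, for $m=1,\,12,\,-13$ in order.
4. Repeat Lemma 1 in the plane $(u_2,u_3)$ until the level of $u_2$ is below $a^2/2$.

After step 1, the stored axes are the permanent ones and $u_2$. Step 3 drops nothing. Its off-diagonal contributions cancel, and it leaves $u_2$ at level $315a^2<1$. The permanent levels are at least one, so step 4 does not disturb them.

Close the lap into a chain as in Theorem 1. Then $A$ is diagonal except for its block on $(u_2,u_3)$. That block has distinct real eigenvalues for large $N$, which we fix.

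Set $w^\star=u_1$ and $R_{t+1}=y_t^\top w^\star$. The discounted return telescopes to $x_t^\top w^\star$, so the value function is representable. The error $E_t=w_t-w^\star$ satisfies

$$
E_{t+1}=\big(I-(M_t^\dagger+\eta_tI)Z_t\big)E_t,
$$

and stays in the span of $u_1,u_2,u_3$.

Let *checkpoint* $n$ be the end of step 1 in lap $n$. The level of $u_1$ is then $s=4n-3$. Let $W_n$ be the $3\times3$ matrix taking the error from checkpoint $n$ to checkpoint $n+1$. It is a polynomial in the intervening step-sizes, with coefficients smooth in $1/s\in[0,1]$.

**With no regularizer.** During step 3 we have $M_tE_{t+1}=M_{t-1}E_t$ in the plane $(u_1,u_2)$. The stored matrix is diagonal before and after this step, so the first error coordinate is multiplied by $s/(s+3)$. Steps 2 and 4 leave that coordinate unchanged. The next step 1 multiplies it by $(s+3)/(s+4)$, and sets the other two coordinates to zero. Thus

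$$
W_n=\operatorname{diag}\big(s/(s+4),\,0,\,0\big)\qquad\text{when the regularizer is zero.}
$$

**The first-order effect of the regularizer.** In the limit $s\to\infty$, the first row and column of every $M_t^\dagger$ vanish. The first error coordinate then changes only through the terms $-\eta_tu_1^\top Z_tE_t$. To first order, we may evaluate these along the unregularized trajectory starting from $E=u_1$.

In step 3, write $v=a\,u_2^\top E$, which starts at zero. The pulse with parameter $m$ has $u_1^\top ZE=1+mv$. It replaces $v$ by $v-m(1+mv)/\tau$, where $\tau=2,\,146,\,315$ for the three pulses. Before these pulses, $v$ equals $0$, $-1/2$ and $-13/146$, respectively. Including the unit pulse along $u_1$ gives

$$
\sum_tu_1^\top Z_tE_t=1-5+\frac{315}{146}+1=-\frac{123}{146}.
$$

The negative sign means that the regularizer increases the error.

Let $h_n$ be the step-size at checkpoint $n$. The step-sizes until the next checkpoint are at most $h_n$, and equal $h_n(1+O(1/n))$. Consequently,

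$$
(W_n)_{11}=\frac s{s+4}+\frac{123}{146}h_n+O\big(h_n^2+h_n/n\big), \tag{5}
$$

and every other entry of $W_n$ is $O(h_n)$. The constants do not depend on $n$, $\eta$ or $\nu$.

**Divergence.** At checkpoint 1, the error is $\eta u_1\ne0$. Write $E^{(1)}$ for its first coordinate and $E^\perp$ for the other two. Suppose $\|E^\perp\|\le|E^{(1)}|$ at some checkpoint. Since $s/(s+4)\ge1/5$, for small $\eta$ the next first coordinate has magnitude at least $|E^{(1)}|/6$. The next $E^\perp$ has norm $O(\eta)|E^{(1)}|$.

By induction, $E^{(1)}\ne0$ and $\|E^\perp\|=O(\eta)|E^{(1)}|$ at every checkpoint. By (5), $|E^{(1)}|$ is multiplied on each lap by at least

$$
1+\Big(\frac{123}{146}-O(\eta)\Big)h_n-O(1/n).
$$

Because $nh_n\to\infty$, this exceeds $1+h_n/2$ for small $\eta$ and large $n$. Multiplying these factors gives the stated growth at checkpoints. Each step has bounded norm, so the error at any time is at least a constant fraction of the error at the next checkpoint. This gives the bound for all large $t$.

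Finally, the error matrix of TD(λ) over a lap is $I-h_nLA+O(h_n^2+h_n/n)$. For small $\eta$ and large $n$, its norm is at most $1-c'h_n$ with $c'>0$. Since $\sum_nh_n=\infty$, TD(λ) converges. ∎

**On earlier counterexamples.** The classical divergence examples for TD use off-policy sampling or nonlinear approximation (Baird 1995; Tsitsiklis and Van Roy 1997). Their expected updates are unstable, as is the expected update in the recent example for differential TD by Antrobius and Zhang (2026). In our examples the expected update is stable. Analyses of fixed preconditioners do not capture this failure. These include the framework of Wu, Greenwald, and Parr (2025) and the rank lower bound for regression of Wan and Fang (2026).

The closest results on the incremental SVD show that it can retain the wrong subspace of a covariance matrix (Arora, Cotter, and Srebro 2013; Ghashami et al. 2016). Our discard pulses use the same effect. A wrong subspace is an error that ATD was designed to tolerate, however, and in those examples the stored eigenvalues never decrease. The new ingredients here are the decrease in Lemma 1, for every positive discount, and the attracting cycle in Lemma 2.

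The strategy of defeating a data-dependent step-size with a periodic stream follows the counterexample to Adam of Reddi, Kale, and Kumar (2018). Adam forgets through an explicit exponential average. ATD weights its samples equally, and its forgetting comes entirely from truncation.

## Restoring convergence

Both counterexamples require the preconditioned step-size to remain large. There is a simple way to prevent this. Let $D_t$ be the sum of all singular values dropped in (1) through step $t$. If $M_t=U_t\Sigma_tV_t^\top$ is the thin SVD, replace $M_t^\dagger$ by

$$
G_t=V_t(\Sigma_t+D_tI)^{-1}U_t^\top. \tag{6}
$$

This stores one extra number, and agrees with ATD as long as nothing has been dropped. The idea of compensating for discarded mass comes from robust Frequent Directions (Luo et al. 2019) and Sketchy (Feinberg et al. 2023). The proof below is a standard averaging argument.

**Theorem 3.** *Under Assumption 1, let $\eta_t=\eta(t+1)^{-\nu}$, with $\eta>0$ and $1/2<\nu<1$. For any random matrices $G_t$ with $\|G_t\|=o(\eta_t)$ almost surely, the update*

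$$
w_{t+1}=w_t+(G_t+\eta_tI)\,\delta_t(w_t)e_t
$$

*converges almost surely to $w^\star$. The choice (6) satisfies this condition at every rank.*

*Proof.* **Partial sums.** Let $X_t$ denote either $Z_t-A$ or $\delta_t(w^\star)e_t$. It is bounded and has stationary mean zero. Let $\mathcal F_t$ be the history through transition $t$. The chain mixes geometrically and the trace forgets geometrically, so

$$
H_t=\sum_{j\ge0}\mathbb E[X_{t+j}\mid\mathcal F_t]
$$

is uniformly bounded. Since $X_t=H_t-\mathbb E[H_{t+1}\mid\mathcal F_t]$, the partial sums of $X_t$ differ by a bounded term from a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, they are $O(\sqrt{t\log t})$ almost surely.

**Contraction over a window.** Fix a small $\tau>0$, and consider $m=\lceil\tau/\eta_t\rceil$ steps starting at $t$. Because $\sqrt{t\log t}\ll m\ll t$, uniformly within this window,

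$$
\eta_i=\eta_t(1+o(1)),\qquad \zeta_i:=\eta_t\sum_{j=t}^{i-1}\delta_j(w^\star)e_j=o(1).
$$

The vector $E_i=w_i-w^\star-\zeta_i$ therefore satisfies

$$
E_{i+1}=(I-\eta_tZ_i)E_i+o(\eta_t)(1+\|E_i\|).
$$

The product of the matrices $I-\eta_tZ_i$ over the window is $I-\tau A+O(\tau^2)+o(1)$. For small $\tau$ and large $t$, this gives

$$
\|w_{t+m}-w^\star\|\le(1-c\tau)\|w_t-w^\star\|+o(1),
$$

with $c>0$. The error tends to zero at the ends of successive windows, and hence also within them.

**The correction.** We have $\|\sum_{i\le t}Z_i-M_t\|\le D_t$. By Weyl's inequality, every diagonal entry of $\Sigma_t+D_tI$ is at least

$$
\sigma_{\min}\Big(\sum_{i\le t}Z_i\Big)=t\,\sigma_{\min}(A)+o(t).
$$

Thus $\|G_t\|=O(1/t)=o(\eta_t)$. ∎

At $k=0$ and $k=d$, the matrix (6) equals $M_t^\dagger$. Combining Theorems 1 and 3 gives the characterization stated in the introduction.

**Corollary.** *With the step-sizes of Theorem 3, update (1) converges almost surely to the TD fixed point on every problem satisfying Assumption 1 if and only if $k\in\{0,d\}$.*

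**On thresholding the pseudo-inverse.** The experimental appendix of Pan, White, and White mentions a threshold for inversion, which is absent from their pseudocode and analysis. Our results show that the form of this threshold matters.

- A *relative* threshold ignores singular values below a fixed fraction of the largest. Any fraction below $1/6$ leaves the failure in Theorem 1 intact.
- An *absolute* threshold ignores singular values of $\hat A_t$ below a fixed positive number. It forces $\|G_t\|=O(1/t)$, so Theorem 3 applies. On the problems of Theorem 1, it eventually switches off the preconditioner permanently, leaving TD(λ).

## Conclusion and future work

We showed that the convergence guarantee for the expected ATD update extends to the sampled algorithm, with its exact pseudo-inverse, only at ranks $0$ and $d$. At every other rank, on-policy data can hold the incremental SVD in an attracting cycle and determine an arbitrary limit for the weights. At intermediate ranks of two or more, the weights can diverge. Accounting for the dropped singular values restores convergence under suitably decaying step-sizes.

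Our examples are adversarial, nearly deterministic chains with a designated start state. The neighborhood in Theorem 1(c) may be very small, and we have not shown that Theorem 2 survives perturbation. We ran no experiments, so we make no claim about how often these failures arise in applications, or about the learning speed of (6). It remains open whether rank-one ATD can diverge for all small regularizers, and whether uncorrected ATD is consistent when transitions are sampled independently.

## Appendix A: Stability proof

*Proof of Lemma 2.* **The derivative of one truncation.** When $\sigma_k(Y)>\sigma_{k+1}(Y)$, we have $\Pi_k(Y)=YP$, where $P$ projects onto the leading $k$ eigenvectors of $Y^\top Y$. Thus $\Pi_k$ is smooth near $Y$. Every step of the lap from $M^\circ$ has this gap, so $\Phi$ is smooth near $M^\circ$.

In Phases I–III, each matrix $Y$ being truncated is symmetric positive semi-definite. Work in its eigenbasis, with eigenvalues $m_a$. Consider a perturbation $X$. For a retained index $a$ and a dropped index $b$, first-order perturbation of the projector gives

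$$
(dP)_{ab}=(dP)_{ba}=\frac{m_aX_{ab}+m_bX_{ba}}{m_a^2-m_b^2}.
$$

The other entries of $dP$ are zero. The derivative of $\Pi_k$ is $XP+Y\,dP$. It preserves both the symmetric and the antisymmetric matrices, and multiplies their entries by the following factors.

| Indices | Symmetric $X$ | Antisymmetric $X$ |
|---|---|---|
| Both retained | $1$ | $1$ |
| Both dropped | $0$ | $0$ |
| $a$ retained, $b$ dropped | $m_a/(m_a-m_b)$ | $m_a/(m_a+m_b)$ |

A pulse along a coordinate axis, applied to a diagonal matrix, therefore rescales each coordinate entry of $X$ separately. After any step, entries between two unstored directions vanish. The zero sample that ends each excursion consequently has no further effect.

**Antisymmetric perturbations.** All factors in the last column lie in $[0,1]$, so no step in Phases I–III increases the Frobenius norm. At level $s$, each Phase II discard along $u_j$ multiplies the entries in row and column $j$ by at most $s/(s+c_j)$. The levels do not depend on $N$. Phase II therefore reduces the norm by a factor of at most $\theta^N$, for some $\theta<1$ independent of $N$.

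**Symmetric perturbations.** Consider the five pulses of Phase III for a pair $(i,j)$. We show that they set the $2\times2$ block on that pair to zero, and rescale every other coordinate entry separately.

Initially $X_{jj}=0$, because $u_j$ is unstored. Step 1 sets $X_{ii}$ to zero. The block is then a multiple of

$$
u_iu_j^\top+u_ju_i^\top=f_+f_+^\top-f_-f_-^\top .
$$

Step 2 removes the second term, and step 4 removes the first.

Let $u_l$ be another stored axis, at level $6$. A step that drops the value $m$ stretches the vector $(X_{li},X_{lj})$ by $6/(6-m)$ along the dropped direction. Steps 2 and 3 together stretch it by $\frac43\cdot\frac32=2$ along $f_-$. Step 4 stretches it by $2$ along $f_+$. These three steps therefore multiply the whole vector by $2$. Steps 1 and 5 stretch it along $u_i$, so the five steps together do not mix its two entries.

If $u_l$ is an unstored axis outside the plane, then $X_{lj}=0$ initially, and step 1 sets $X_{li}$ to zero. Both remain zero. Entries involving neither $i$ nor $j$ are multiplied by zero or one.

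Once an entry has been set to zero, it is thus still zero after every later exchange, raise and group of five pulses. Every entry belongs to the block of some pair. Phase III therefore annihilates all symmetric perturbations.

**The whole lap.** The derivative of Phases I–III has norm at most $\theta^N$. The derivative of Phase IV does not depend on $N$. Their composition has norm at most $1/4$ for large $N$. ∎

## Appendix B: Algorithmic details

To save computation, an implementation may let the factorization grow and truncate it only every $m$ steps, while always inverting only the leading $k$ singular values. Theorem 1(b) and Theorem 2 hold for this variant as well, for any fixed $m$. It suffices to place the nonzero samples at least $m$ steps apart.

Between excursions, insert states with zero features. Lengthen each excursion of Lemma 1 to $n=2m+1$. Choose its traces freely at positions $1$, $m+1$ and $2m+1$, and determine the others by requiring $y_t=0$:

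$$
(1+\gamma^2\lambda)e_t=\gamma\lambda e_{t-1}+\gamma e_{t+1}.
$$

By diagonal dominance, this system has a unique solution. Each intermediate trace is a combination of the two neighboring free traces. The weights are nonnegative and sum to at most one, and the weight on the later trace is positive.

At the three free positions, we therefore have $y=K'e$ for a tridiagonal matrix $K'$ with the signs and row sums required by (K). Its quadratic form is a restriction of that of $K$, so it is positive definite. The proof of Lemma 1 uses only (K), and applies to $K'$.

On each inserted step, either the trace is zero or both $y_t$ and the reward are zero. These steps add nothing to the matrix and do not change the weights. A truncation now occurs between any two nonzero samples, so the weight updates coincide with those of (1). The proofs of Theorem 1(b) and Theorem 2 apply to the lengthened laps without further change.
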